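\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\A}{\bm{\mathcal{A}}}
\newcommand{\M}{\mathcal{M}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of the local convergence of HOSCF for the best rank-one approximation of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The higher-order self-consistent field (HOSCF) algorithm of Xiao, Li and Yang seeks a best rank-one approximation of a real tensor through an eigenvector-dependent nonlinear eigenvalue problem (NEPv). Their convergence theorem assumes that an explicit constant $C_2$ is smaller than an eigenvalue gap $\gamma_*$ at the solution. It states that the algorithm is then locally $q$-linearly convergent, with asymptotic factor at most $C_2/\gamma_*$. We give a short, self-contained proof with the same hypothesis and the same constant. The iteration matrix is the Hessian of a homogeneous polynomial, so Euler's identity gives its first-order variation at the solution in one line. Projecting the eigenvalue equation then gives the error recurrence. The equivalence between the approximation problem and the NEPv is also reproved, from a single inequality.
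\end{abstract}

\begin{keyword}
rank-one approximation \sep self-consistent field iteration \sep nonlinear eigenvalue problem \sep local convergence
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Low-rank tensor models are used throughout data analysis and scientific computing \cite{KB}, and their most basic instance is the approximation of a tensor by one outer product. The higher-order power method \cite{DDV} and the alternating singular value decomposition \cite{FMPS} treat this problem by updating one or two factors at a time. To allow parallel updates, Xiao, Li and Yang \cite{XLY} introduced the higher-order self-consistent field (HOSCF) algorithm, which reads all the new factors from one eigenvector of a symmetric matrix.

Their theory has two parts. The first identifies the best rank-one approximations with the largest eigenpairs of an eigenvector-dependent nonlinear eigenvalue problem (NEPv) \cite[Theorems 2 and 3]{XLY}. The second, which is the main result, is local $q$-linear convergence under a gap condition \cite[Theorem 4]{XLY}. Its proof combines eigenvalue and $\sin\Theta$ perturbation bounds, three estimates obtained by expanding the iteration matrix block by block, and a trace computation. We know of no other proof of this theorem.

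There is also a general local theory of the self-consistent field (SCF) iteration. Cai, Zhang, Bai and Li \cite{CZBL} base it on the $\sin\Theta$ theorem of Davis and Kahan \cite{DK}. Upadhyaya, Jarlebring and Rubensson \cite{UJR} and Bai, Li and Lu \cite{BLL} obtain sharp rates by linearizing the iteration. These results do not apply to HOSCF as they stand. For instance, \cite{BLL} requires a matrix that is unchanged when the vector changes sign, selects eigenvalues from a fixed end of the spectrum, and measures the angle between whole vectors. The HOSCF matrix changes sign when the order is odd, its eigenvalue is selected by magnitude, and the error is measured factor by factor.

In this paper we prove the convergence theorem directly, under its original gap condition. The proof rests on two observations. First, the iteration matrix $H$ is the Hessian of a form of degree $d$, so
\[
DH(u)[h]\,u=DH(u)[u]\,h=(d-2)H(u)\,h .
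\]
This replaces the blockwise expansions. Second, the projector $Q$ that extracts the errors of the individual factors commutes with $H$ at the solution. Applying $Q$ to the eigenvalue equation therefore gives a recurrence for exactly the error to be estimated, with no angles or traces to compute. Only calculus and elementary linear algebra are used. The argument also covers the signs of the factors, the unequal block norms of the computed eigenvector, and the possibility of a dominant negative eigenvalue, which the proof in \cite{XLY} leaves implicit.

Several ingredients are known. Linearizing the eigenvalue equation is the standard approach of \cite{UJR,BLL}, and our bound on the new eigenvector is the one-vector case of the residual argument in \cite{DK}. Up to scaling, $H$ is a contraction of the symmetric embedding of Ragnarsson and Van Loan \cite{RVL}, who relate singular vectors to eigenvectors by stacking the factors. Such contracted matrices govern the stability analysis of Kolda and Mayo \cite{KM} and define the dynamical systems of Benson and Gleich \cite{BG}. For a different SCF iteration, Kairon and Clark \cite{KC} likewise obtain the first-order term by differentiating an exact identity. Our contribution is the short route from these ideas to the theorem of \cite{XLY}.

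Section \ref{sec:prelim} fixes the notation. Section \ref{sec:nepv} proves the equivalence with the NEPv, and Section \ref{sec:algo} recalls the algorithm. The convergence theorem is proved in Section \ref{sec:conv}, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\A\in\mathbb{R}^{I_1\times\cdots\times I_d}$ be nonzero, with $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A vector $z\in\mathbb{R}^{I_1+\cdots+I_d}$ is divided into blocks $z^{(n)}\in\mathbb{R}^{I_n}$, and $\bar z$ is obtained by scaling each nonzero block to unit length. Let $\M$ be the set of vectors whose blocks all have unit length, and put
\[
f(z)=\A\times_1z^{(1)}\cdots\times_dz^{(d)},\qquad
\lambda_*=\max_{u\in\M}f(u)=\max_{u\in\M}|f(u)|>0 .
\]
A \emph{maximizer} is a point $u\in\M$ with $f(u)=\lambda_*$. For $u\in\M$ and $t\in\mathbb{R}$,
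\[
\|\A-t\,u^{(1)}\circ\cdots\circ u^{(d)}\|_F^2=\|\A\|_F^2-f(u)^2+(t-f(u))^2 .
\]
A negative weight can be absorbed into the first factor. Hence the best rank-one approximations of $\A$ are exactly the tensors $\lambda_*\,u^{(1)}\circ\cdots\circ u^{(d)}$ with $u$ a maximizer.

For $m\ne n$, let $A_{m,n}(z)$ be the $I_m\times I_n$ matrix obtained by contracting $\A$ with all blocks of $z$ except the $m$th and the $n$th. The definition of $\lambda_*$ gives
\begin{equation}\label{eq:blocknorm}
\|A_{m,n}(\bar z)\|\le\lambda_*\qquad\text{for every }z .
\end{equation}
If $u$ is a maximizer, the linear form $v\mapsto v^TA_{m,n}(u)u^{(n)}$ attains its maximum $\lambda_*$ over the unit sphere at $u^{(m)}$. This is the Karush--Kuhn--Tucker condition
\begin{equation}\label{eq:kkt}
A_{m,n}(u)\,u^{(n)}=\lambda_*u^{(m)}\qquad(m\ne n).
\end{equation}

\section{The rank-one approximation as an NEPv}\label{sec:nepv}

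Define
\[
H(z)=\frac{1}{d-1}\nabla^2f(z),\qquad J(x)=H(\bar x).
\]
The matrix $H(z)$ has zero diagonal blocks and off-diagonal blocks $A_{m,n}(z)/(d-1)$, so $J$ is the matrix of \cite{XLY}. The NEPv is
\begin{equation}\label{eq:nepv}
J(x)x=\lambda x,\qquad\|x\|=1 .
\end{equation}
A solution with the greatest possible $\lambda$ is called a \emph{largest eigenpair}. The following statement contains Theorems 2 and 3 of \cite{XLY}.

\begin{thm}\label{thm:equiv}
For every $x$ we have $\|J(x)\|\le\lambda_*$. The largest eigenpairs of \eqref{eq:nepv} are exactly the pairs $(\lambda_*;u/\sqrt d)$ with $u$ a maximizer.
\end{thm}

\begin{proof}
By \eqref{eq:blocknorm} and $2ab\le a^2+b^2$,
\[
|y^TJ(x)y|\le\frac{\lambda_*}{d-1}\sum_{m\ne n}\|y^{(m)}\|\,\|y^{(n)}\|\le\lambda_*\|y\|^2 ,
\]
and the last inequality is strict unless all blocks of $y$ have the same norm. This proves the norm bound, so no solution has $\lambda>\lambda_*$. By \eqref{eq:kkt}, every maximizer $u$ gives a solution $(\lambda_*;u/\sqrt d)$. Conversely, if $(\lambda_*;x)$ is a solution, equality holds above for $y=x$. Thus $x=u/\sqrt d$ with $u\in\M$, and $f(u)=x^TJ(x)x=\lambda_*$.
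\end{proof}

\section{The HOSCF algorithm}\label{sec:algo}

HOSCF starts from factors $u_0=\bar x_0\in\M$ and repeats two operations for $k=0,1,\dots$:
\begin{enumerate}
\item choose an eigenvector $x_{k+1}$ of $H(u_k)=J(x_k)$ whose eigenvalue has the largest magnitude;
\item set $u_{k+1}=\bar x_{k+1}$.
\end{enumerate}
We allow any choice in the first operation. A step is well defined if $x_{k+1}$ has no zero block.

The signs of the factors play no role. If the diagonal matrix $S$ multiplies the $n$th block by $s_n=\pm1$, multilinearity gives
\begin{equation}\label{eq:sign}
H(Su)=s_1\cdots s_d\;SH(u)S .
\end{equation}
So if $u\mapsto u_+$ is an HOSCF step, then so are $Su\mapsto\pm Su_+$.

\section{Convergence analysis}\label{sec:conv}

Fix a largest eigenpair $(\lambda_*;x_*)$ of \eqref{eq:nepv}. By Theorem \ref{thm:equiv}, $x_*=u_*/\sqrt d$ for a maximizer $u_*$, and $\lambda_*$ is both the norm and the largest eigenvalue of $J_*=H(u_*)$. Let $\gamma_*$ be the gap between $\lambda_*$ and the second largest eigenvalue of $J_*$, counted with multiplicity. Let $\sigma_{m,n}$ be the second largest singular value of $A_{m,n}(u_*)$, or zero if there is none. As in \cite{XLY}, put
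\[
C_2=\frac{d-2}{d-1}\Big(2\sum_{m<n}\sigma_{m,n}^2\Big)^{1/2}.
\]
Let $P$ be the block diagonal projector with blocks $u_*^{(n)}u_*^{(n)T}$, and let $Q=I-P$. The error measure of \cite{XLY} is
\[
\beta(u)=\Big(\frac1d\sum_{n=1}^d\sin^2\angle\big(u^{(n)},u_*^{(n)}\big)\Big)^{1/2}=\frac{\|Qu\|}{\sqrt d},\qquad u\in\M .
\]
It does not depend on the signs of the blocks. Finally, let $\theta$ be the norm of $J_*$ on its invariant subspace $u_*^\perp$.

The proof uses two lemmas, one on the matrix $J_*$ and one on a single step of the algorithm.

\begin{lem}\label{lem:structure}
The matrix $B=J_*Q$ satisfies $B=QJ_*$ and $(d-2)\|B\|\le C_2$. If $d\ge3$ and $C_2<\gamma_*$, then $\theta<\lambda_*$.
\end{lem}

\begin{proof}
By \eqref{eq:kkt}, $B$ has zero diagonal blocks and off-diagonal blocks
\[
B_{m,n}=\frac{1}{d-1}\Big(A_{m,n}(u_*)-\lambda_*u_*^{(m)}u_*^{(n)T}\Big).
\]
Thus $B$ is symmetric, which gives $B=QJ_*$. By \eqref{eq:blocknorm} and \eqref{eq:kkt}, the subtracted matrix is a leading term of a singular value decomposition of $A_{m,n}(u_*)$, so $\|B_{m,n}\|=\sigma_{m,n}/(d-1)$. The Cauchy--Schwarz inequality gives $\|B\|^2\le\sum_{m\ne n}\|B_{m,n}\|^2$, and hence $(d-2)\|B\|\le C_2$.

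The block formula also says that
\[
J_*=B+\frac{\lambda_*}{d-1}\big(u_*u_*^T-P\big).
\]
Since $BP=PB=0$, we get $\theta\le\max\{\|B\|,\lambda_*/(d-1)\}$. For $d\ge3$ it remains to show that $\|B\|<\lambda_*$. If $B\ne0$, it has a positive eigenvalue because its trace is zero. The eigenvector lies in the range of $Q$, so it is also an eigenvector of $J_*$, orthogonal to $u_*$ and with the same eigenvalue. Therefore $\gamma_*<\lambda_*$, and $\|B\|\le C_2<\gamma_*<\lambda_*$.
\end{proof}

Below, the constants in $O(\cdot)$ depend only on $\A$ and $u_*$.

\begin{lem}\label{lem:step}
Assume $\theta<\lambda_*$. Let $u\in\M$ satisfy $\alpha_n:=u^{(n)T}u_*^{(n)}\ge0$ for all $n$, and let $(\mu;y)$ be a largest magnitude eigenpair of $H(u)$ with $y^Tu_*\ge0$. If $\beta=\beta(u)$ is small enough, then $y$ has no zero block and
\begin{equation}\label{eq:recurrence}
(\lambda_*I-J_*)\,Q\bar y=(d-2)\,BQu+O(\beta^2).
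\end{equation}
\end{lem}

\begin{proof}
Put $h=u-u_*$ and $E=H(u)-J_*$. Then
\[
\|h\|^2=2\sum_n(1-\alpha_n)\le2\sum_n(1-\alpha_n^2)=2d\beta^2 ,
\]
so Taylor's formula gives $E=DH(u_*)[h]+O(\beta^2)=O(\beta)$. The third derivatives of $f$ are symmetric, so $DH(u_*)[h]\,u_*=DH(u_*)[u_*]\,h$. Since $H$ is homogeneous of degree $d-2$, Euler's identity gives $DH(u_*)[u_*]=(d-2)J_*$. Hence
\begin{equation}\label{eq:euler}
Eu_*=(d-2)J_*h+O(\beta^2).
\end{equation}

Scale $y$ to length $\sqrt d$ and write $y=cu_*+w$, with $c\ge0$ and $w\perp u_*$. The eigenvalue equation reads
\begin{equation}\label{eq:eig}
(\mu I-J_*)y=Ey .
\end{equation}
Its left side is the sum of the orthogonal vectors $c(\mu-\lambda_*)u_*$ and $(\mu I-J_*)w$, so both are $O(\beta)$. We have $\|(\mu I-J_*)w\|\ge(|\mu|-\theta)\|w\|$, where $|\mu|=\|H(u)\|\ge\lambda_*-O(\beta)$ and $\theta<\lambda_*$. Thus $w=O(\beta)$ and $c=(1-\|w\|^2/d)^{1/2}=1+O(\beta^2)$. It follows that
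\[
y=u_*+O(\beta),\qquad\mu=\lambda_*+O(\beta).
\]
In particular, every block of $y$ has norm $1+O(\beta)$.

Now apply $Q$ to \eqref{eq:eig}. Using $QJ_*=J_*Q=BQ$, \eqref{eq:euler} and $Qh=Qu$, we obtain
\[
(\mu I-J_*)\,Qy=QEu_*+O(\beta^2)=(d-2)\,BQu+O(\beta^2).
\]
Since $Qy=O(\beta)$ and $Q$ is block diagonal, replacing $\mu$ by $\lambda_*$ and $y$ by $\bar y$ changes the left side by $O(\beta^2)$.
\end{proof}

We can now prove Theorem 4 of \cite{XLY}. We write $\beta_k=\beta(u_k)$ for the quantity denoted there by $\beta^k$.

\begin{thm}\label{thm:conv}
Let $(\lambda_*;x_*)$ be a largest eigenpair of \eqref{eq:nepv}, and assume $C_2<\gamma_*$. There are constants $\delta>0$ and $K\ge0$ with the following property. If $\beta_0\le\delta$, as holds when $x_0$ is close enough to $x_*$, then every HOSCF step is well defined and
\[
\beta_{k+1}\le\tau_k\beta_k,\qquad\text{where}\quad\tau_k=\frac{C_2}{\gamma_*}+K\beta_k .
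\]
Moreover, $\sup_k\tau_k<1$ and $\lim_{k\to\infty}\tau_k=C_2/\gamma_*$. In particular, the factors converge $q$-linearly, up to sign, to those of $u_*$.
\end{thm}

\begin{proof}
Let $d\ge3$, so that $\theta<\lambda_*$ by Lemma \ref{lem:structure}. Consider a step $u\mapsto u_+$ with $\beta(u)$ small. By \eqref{eq:sign}, we can arrange the sign conditions of Lemma \ref{lem:step} without changing $\beta(u)$ or $\beta(u_+)$. The step is therefore well defined. Since $Qu_+\perp u_*$, \eqref{eq:recurrence} and Lemma \ref{lem:structure} give
\[
\gamma_*\|Qu_+\|\le\|(\lambda_*I-J_*)Qu_+\|\le C_2\|Qu\|+O(\beta(u)^2).
\]
So there are $K$ and $\delta$ such that $\beta(u_+)\le\big(C_2/\gamma_*+K\beta(u)\big)\beta(u)$ whenever $\beta(u)\le\delta$. Decrease $\delta$ until $q=C_2/\gamma_*+K\delta<1$. By induction, $\tau_k\le q$ and $\beta_k\le q^k\beta_0$ for all $k$, and hence $\tau_k\to C_2/\gamma_*$.

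If $d=2$, then $C_2=0$ and $H\equiv J_*$. The eigenvalue $\lambda_*$ is simple because $\gamma_*>0$. By \eqref{eq:sign}, $-\lambda_*$ is also simple, with eigenvector $(-u_*^{(1)},u_*^{(2)})$. Either choice gives $\beta_k=0$ for all $k\ge1$, so we may take $K=0$.
\end{proof}

\begin{rem}
The recurrence also gives the exact worst-case factor. Assume only that $\theta<\lambda_*$. Then $\|B\|<\lambda_*$, and \eqref{eq:recurrence} becomes
\[
Q\bar y=(d-2)(\lambda_*I-B)^{-1}B\,Qu+O(\beta^2).
\]
The matrix acting on $Qu$ is symmetric, with norm
\[
\rho=(d-2)\max_{\nu\in\operatorname{spec}(B)}\frac{|\nu|}{\lambda_*-\nu}.
\]
If $\rho<1$, the same induction gives the conclusion of Theorem \ref{thm:conv} with $\rho$ in place of $C_2/\gamma_*$. If $\rho>0$, the ratio $\beta(\bar y)/\beta(u)$ tends to $\rho$ as $Qu\to0$ along an eigenvector of $B$ attaining the maximum. No smaller constant therefore bounds all steps near $u_*$.
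\end{rem}

\section{Conclusions}\label{sec:concl}

We have reproved the equivalence and convergence theorems of Xiao, Li and Yang without using their lemmas or any general theorem on SCF. The equivalence follows from one bound on a quadratic form. Local convergence under the condition $C_2<\gamma_*$ follows from Euler's identity and one projection of the eigenvalue equation. As in \cite{XLY}, the convergence result is local and concerns HOSCF without the Rayleigh quotient acceleration.

\end{document}
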